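# Minimax Rates for Distribution Generalization from Finitely Many Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response depends nonlinearly on $d$ covariates, hidden variables confound the two, and the data come from $K$ environments that shift the covariates by unknown vectors. The shifts span a space of dimension $q$. We ask how well one can predict under an unseen shift in this space. For every configuration of shifts we determine the minimax rate over Hölder classes, up to constants, and we show that a smoothed kernel ridge estimator attains it. Generic shifts fall into four regimes. With $q+1$ environments, which suffice in linear models, consistent learning is impossible. With $q+2$ it is possible, but the effective dimension rises from $d$ to $d+q$. With $q+3$ only a logarithmic loss remains. With $q+4$ or more, one predicts in all unseen environments at the same rate as with labelled data from the test environment. The same rates hold for causal effects along the shifted directions. In particular, a nonparametric effect of one treatment can be learned at the unconfounded regression rate from an instrument with five values.

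**Keywords:** Distribution generalization, hidden confounding, discrete instruments, control functions, minimax rates, Diophantine approximation

## 1 Introduction

Prediction methods are often trained in a handful of environments and then used in a new one. Under hidden confounding, a shift of the covariates also changes the regression function, so the best predictor in the new environment has never been observed.

For linear models this problem is well understood. The observed shifts determine the risk under every shift in their linear span, so $q+1$ environments cover $q$ directions. This fact underlies the robustness of anchor regression (Rothenhäusler et al., 2021) and of K-class estimators (Jakobsen, 2021, Theorem 2.1).

Jakobsen (2021, Chapter 3), in joint work published as Christiansen et al. (2022), develops a framework for the nonlinear problem. Its generalization guarantees start from the assumption that the causal function is identified. Its estimator, NILE, is consistent for a fixed spline basis under a rank condition, which allows at most $K$ basis functions when there are $K$ environments. Rates are left open (Section 3.6 there).

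We study that model with finitely many environments and no parametric restriction, and determine the optimal rate. Table 1 gives the answer for well-spread shifts.

| Environments | Minimax rate | Compared with direct regression |
|---|---|---|
| $K=q+1$ | $1$ | not identified |
| $K=q+2$, $q=d$ | $n^{-\beta/(2\beta+2d)}$ | dimension $2d$ |
| $K=q+2$, $q<d$ | $(\log n/n)^{\beta/(2\beta+d+q)}$ | dimension $d+q$ |
| $K=q+3$ | $(\log^2 n/n)^{\beta/(2\beta+d)}$ | one more logarithm |
| $K\ge q+4$ | $(\log n/n)^{\beta/(2\beta+d)}$ | no loss |

*Table 1: Uniform error in unseen environments, for sample size $n$ and smoothness $\beta$. Theorem 3 gives the precise statement.*

### 1.1 Related Work

Our model is the additive triangular model of Newey, Powell and Vella (1999), whose rates use continuous variation in the instrument. Estimators based on conditional moment restrictions face an ill-posed inverse problem (Newey and Powell, 2003; Chen and Christensen, 2018). With $K$ instrument values, these restrictions give only $K$ equations.

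Identification from discrete instruments is studied by Torgovitsky (2015), D'Haultfœuille and Février (2015), Newey and Stouli (2021) and Gunsilius (2023). D'Haultfœuille and Février identify the effect of a scalar treatment through dense orbits of the group generated by the first stage. Our Proposition 1 is an elementary version of their idea.

Gnecco et al. (2023) use control functions for distribution generalization when the causal function is not identified. They give identification conditions and exhibit the periodic obstruction that arises with two environments. To our knowledge, minimax rates for this model with a discrete instrument were not known, even for $d=1$.

Diophantine approximation also governs boxcar deconvolution (Johnstone and Raimondo, 2004), including its multichannel version (De Canditiis and Pensky, 2006). Those problems are one-dimensional and periodic, with a known operator. For $d=1$ and $K=3$, our exponent corresponds to the half degree of additional ill-posedness that Johnstone and Raimondo found.

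### 1.2 Contributions and Structure

This work has three main contributions.

*(i) An exact rate for every configuration.* The minimax rate is determined by the expected supremum of an explicit Gaussian field (Theorem 2). No arithmetic condition on the shifts is needed.

*(ii) An optimal estimator.* One kernel ridge regression followed by one smoothing step attains the rate (Algorithm 1). The shifts are estimated, and the covariate density is unknown and need not be smooth.

*(iii) The number of environments.* We evaluate the rate and obtain Table 1 (Theorem 3). Its entries are lower bounds for all configurations, so no choice of shifts removes the loss when $K\le q+3$.

Section 2 introduces the framework and settles identifiability. Section 3 presents the estimator and the minimax theorem, and Section 4 counts environments. All proofs are in Appendix A.

## 2 Framework

### 2.1 Model and Interventions

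We observe $n$ independent copies of $(A,X,Y)\in\{0,\dots,K-1\}\times\mathbb R^d\times\mathbb R$, where

$$
X=t_A+V,\qquad Y=f(X)+\xi,\qquad A\perp\!\!\!\perp(V,\xi),\qquad t_0=0. \tag{1}
$$

Dependence between $V$ and $\xi$ represents hidden confounding. This is the model of Jakobsen (2021, Section 3.2) with a categorical exogenous variable. Write

$$
\gamma(v)=\mathbb E[\xi\mid V=v],\qquad \varepsilon=\xi-\gamma(V).
$$

The *shift intervention* $t\in\mathbb R^d$ replaces the first assignment by $X=t+V$. Under it, the best predictor of $Y$ is

$$
m_t(x)=f(x)+\gamma(x-t).
$$

The conditional excess risk of a predictor $h$ at $x$ is $(h(x)-m_t(x))^2$. The vector $t$ is a difference of covariate means, so unlabelled test data reveal it.

Let $\mathcal T=\operatorname{span}(t_1,\dots,t_{K-1})$ have dimension $q\ge1$, and label the environments so that $t_1,\dots,t_q$ is a basis of $\mathcal T$. We call

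$$
r=K-1-q
$$

the number of *surplus environments*. Define $\alpha\in\mathbb R^{r\times q}$ by $t_{q+l}=\sum_{j\le q}\alpha_{lj}t_j$.

### 2.2 Identifiability

Following Jakobsen (2021, Definition 3.1), a distribution *admits generalization* to a set of interventions if, for every tolerance, a single predictor minimizes the worst-case risk up to that tolerance in all observationally equivalent models. Let $\mathcal H$ be the closure of the additive group generated by $t_1,\dots,t_{K-1}$.

**Proposition 1 (Identified shifts).** *Consider all models (1) in which $f$ and $\gamma$ are continuous, $V$ has a positive density, and $(X,Y)$ has finite second moments under every shift.*

*(a) For $t\in\mathcal H$, the distribution of $(X,Y)$ under the shift $t$ is identified. Hence generalization holds for every set of shifts in $\mathcal H$.*

*(b) For $t\notin\mathcal H$, the function $m_t$ is not identified, and generalization fails for $\{t\}$.*

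The closed group $\mathcal H$ thus takes the role that the span has in linear models. We call the configuration *dense* if $\mathcal H=\mathcal T$. By Kronecker's theorem, this means that $\alpha k\notin\mathbb Z^r$ for all $k\in\mathbb Z^q\setminus\{0\}$. It never holds for $r=0$, and it holds for almost every $\alpha$ when $r\ge1$.

### 2.3 Assumptions and Loss

Put $s=\lfloor d/2\rfloor+1$ and $Q_R=[-R,R]^d$. Let $\mathbb B_a$ be the centred Euclidean ball of radius $a$. We write $C^\beta$ for the Hölder space on $\mathbb R^d$. For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz.

**Assumption 1 (Model class).** *For fixed shifts and $\beta\ge s$, the class $\mathcal M=\mathcal M(\beta,L,R)$ consists of the models (1) such that:*

1. *$\mathbb P(A=a)\ge1/L$ for all $a$;*
2. *$\mathbb E|V|^2\le L$, and $V$ has a density that is at least $1/L$ on $Q_R$;*
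3. *on $Q_{3R}$, $f$ and $\gamma$ agree with functions of $C^\beta$ norm at most $L$;*
4. *$\mathbb E[e^{z\varepsilon}\mid V]\le e^{Lz^2/2}$ for all $z\in\mathbb R$.*

Condition 2 makes the environments overlap, and it allows Gaussian covariates. We use the worst-case loss

$$
\ell(\hat m)=\sup\big\{|\hat m_t(x)-m_t(x)|:\ t\in\mathcal T,\ x\in\mathbb B_1,\ x-t\in\mathbb B_1\big\}.
$$

By rescaling, any ball may replace $\mathbb B_1$. The test shifts may therefore be much larger than the observed ones. When $q<d$ the function $f$ is not identified, and we do not need it to be.

## 3 Learning Generalizing Models from Data

### 3.1 Estimation Procedure

Let $H^s$ be the Sobolev space of order $s$ on $\mathbb R^d$. Fix a Schwartz function $\kappa$ whose Fourier transform $\hat\kappa$ is even, takes values in $[0,1]$, equals one near the origin, and vanishes for $|\omega|\ge1$. Put $\kappa_N(x)=N^d\kappa(Nx)$.

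**Algorithm 1** (input: data, window size $R$, frequency cutoff $N$).

1. Let $\hat t_a$ be the sample mean of $X$ in environment $a$ minus that in environment $0$.
2. Set $\hat V_i=X_i-\hat t_{A_i}$ and $I=\{i:X_i\in Q_{2R}\}$.
3. Compute
$$
(\tilde f,\tilde\gamma)=\operatorname*{arg\,min}_{u,\eta\in H^s}\ \sum_{i\in I}\big(Y_i-u(X_i)-\eta(\hat V_i)\big)^2+\|u\|_{H^s}^2+\|\eta\|_{H^s}^2 .
$$
4. Set $\hat f=\kappa_N*\tilde f$ and $\hat\gamma=\kappa_N*\tilde\gamma$. Return $\hat m_t(x)=\hat f(x)+\hat\gamma(x-t)$.

Step 3 is the control function regression of Newey, Powell and Vella (1999), fitted by kernel ridge regression. It amounts to one linear system. The penalty weight does not grow with $n$, so the fit is heavily undersmoothed. This matters because bias introduced at this stage can be amplified when $f$ is separated from $\gamma$. The effective smoothing is done afterwards, in step 4.

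### 3.2 The Minimax Rate

Let $\Lambda$ be the lattice generated by $t_1,\dots,t_q$ and $6e_1,\dots,6e_{d-q}$, where $(e_j)$ is an orthonormal basis of $\mathcal T^\perp$. Let $\Lambda^*=\{\omega:\omega\cdot z\in2\pi\mathbb Z\text{ for all }z\in\Lambda\}$, and define

$$
F_N=\{\omega\in\Lambda^*\setminus\mathcal T^\perp:|\omega|<N\},\qquad
\lambda(\omega)=\sum_{a=1}^{K-1}|e^{i\omega\cdot t_a}-1|^2 .
$$

The number $\lambda(\omega)$ measures how much the data change when a wave of frequency $\omega$ is moved from $\gamma$ to $f$. With independent standard Gaussians $g_\omega,g'_\omega$, put

$$
Z_N(x)=\sum_{\omega\in F_N}\frac{g_\omega\cos(\omega\cdot x)+g'_\omega\sin(\omega\cdot x)}{\sqrt{\lambda(\omega)}},\qquad
w_N=\mathbb E\sup_x|Z_N(x)| .
$$

We set $w_N=\infty$ if $\lambda$ vanishes somewhere on $F_N$. The map $N\mapsto w_N$ is nondecreasing, left-continuous and zero for small $N$. We may therefore define

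$$
N_n=\max\{N>0:N^\beta w_N\le\sqrt n\},\qquad \rho_n=N_n^{-\beta}. \tag{2}
$$

The sequence $\rho_n$ is bounded. It tends to zero if and only if the configuration is dense.

**Theorem 2 (Minimax rate for every configuration).** *Fix the shifts and $\beta\ge s$. There is an $R_0$, depending only on the shifts, such that the following holds for all $R\ge R_0$ and all sufficiently large $L$.*

*(a) If the configuration is dense, then for any deterministic sequence $N\to\infty$, Algorithm 1 satisfies*
$$
\ell(\hat m)=O_P\big(N^{-\beta}+w_N/\sqrt n\big)
$$
*uniformly over $\mathcal M$. In particular, $N=N_n$ gives $\ell(\hat m)=O_P(\rho_n)$.*

*(b) For every configuration there is a $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_{M\in\mathcal M}\ \mathbb P_M\big(\ell(\hat m)\ge c\rho_n\big)\ge\tfrac14 .
$$
*The infimum is over all estimators, including those that know the shifts.*

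*Both statements also hold for the causal effects $f(x)-f(x')$, estimated by $\hat f(x)-\hat f(x')$, with the supremum loss over $x,x'\in\mathbb B_1$ such that $x-x'\in\mathcal T$.*

If the configuration is not dense, then $\rho_n\asymp1$ and the zero estimator attains this rate. So $\rho_n$ is the minimax rate in every case. Neither $f$ nor $\gamma$ is assumed periodic. The periodic field appears because the first $q+1$ environments determine everything relevant except a periodic function.

## 4 The Number of Environments

For $y\in\mathbb R^r$, let $\|y\|$ be the distance from $y$ to $\mathbb Z^r$ in the maximum norm. The matrix $\alpha$ is *badly approximable* if $\|\alpha k\|\ge c|k|_\infty^{-q/r}$ for some $c>0$ and all $k\in\mathbb Z^q\setminus\{0\}$. Such matrices exist for all $q,r\ge1$ (Schmidt, 1969).

**Theorem 3 (Four regimes).** *Let $\rho_n^*$ be the entry of Table 1 for the given $K$, $q$ and $d$. If $r=0$, then $\rho_n\asymp1$. For $r\ge1$:*

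*(a) For every $\alpha$, we have $\rho_n\gtrsim\rho_n^*$.*

*(b) For every badly approximable $\alpha$, we have $\rho_n\asymp\rho_n^*$.*

*(c) For Lebesgue-almost every $\alpha$, we have $\rho_n\asymp\rho_n^*$ if $r\ge3$, and $\rho_n\le(\log n)^{O(1)}\rho_n^*$ if $r\in\{1,2\}$.*

The last row of Table 1 is the optimal uniform rate for ordinary regression (Stone, 1982). For $K\ge q+4$ and almost all shifts, Algorithm 1 attains it with the usual choice $N=(n/\log n)^{1/(2\beta+d)}$. The algorithm then needs no knowledge of the shifts, of their span, or of $q$.

The threshold at three surplus environments has a simple interpretation. If $\alpha$ is drawn uniformly from the unit cube, the expectation of $1/\lambda(\omega)$ is

$$
\int_{[0,1]^r}\frac{dy}{4\sum_{l\le r}\sin^2(\pi y_l)} .
$$

Up to a constant, this is the expected number of visits to the origin of a simple random walk on $\mathbb Z^r$. It is finite exactly when $r\ge3$ (Pólya, 1921). Informally, the data give noisy differences of $f$ along the edges of a network resembling $\mathbb Z^r$. The noise stays bounded over long distances only if there are enough alternative routes.

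**Remark 1 (Identifiability implies no rate).** Fix $t_1,\dots,t_q$, an integer $r\ge1$ and a sequence $\delta_n\to0$. At a rational $\alpha$, some $\lambda(\omega)$ with $\omega\in\Lambda^*\setminus\mathcal T^\perp$ vanishes. By (2), for each large $n$ we then have $\rho_n>\delta_n$ in a neighbourhood of that $\alpha$. By Baire's theorem, there are dense configurations with $\rho_n>\delta_n$ infinitely often.

## 5 Summary and Future Work

We have determined the minimax rate for predicting under unseen shifts in a confounded nonparametric model with finitely many environments. Generically, one environment more than in the linear theory gives identifiability, and three more remove the effect of confounding on the rate.

The results require exact shifts, no direct effect of the environment on $Y$, and sufficient overlap. Their constants depend on the configuration. We have not treated smoothness below $\lfloor d/2\rfloor+1$ or a data-driven choice of $N$.

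Our loss also lets the predictor depend on the test shift. For a single predictor that minimizes the worst-case risk over many shifts, Proposition 1 gives identifiability, but the optimal rate remains open.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. They may depend on the shifts, $\beta$, $L$, $R$ and $\kappa$, but not on $n$, $N$ or the model in $\mathcal M$.

### A.1 Proofs of Section 2

**Proof of Proposition 1.** (a) The shifts are differences of conditional means, so they are identified. Let $(f',\gamma')$ belong to an observationally equivalent model, and put $u=f'-f$. Comparing $\mathbb E[Y\mid X,A]$ in the two models and using continuity gives

$$
u(v+t_a)=\gamma(v)-\gamma'(v)=u(v)\qquad\text{for all }v\text{ and }a.
$$

Hence $u$ is invariant under $\mathcal H$, and $f(\cdot+t)-f$ is identified for $t\in\mathcal H$.

Let $(V,Y^0)$ have the law of $(X,Y)$ given $A=0$. Under the shift $t$, the pair $(X,Y)$ has the law of $(V+t,\ Y^0+f(V+t)-f(V))$, which is therefore identified. All equivalent models thus pose the same minimax problem.

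(b) By duality for closed subgroups of $\mathbb R^d$, there is an $\omega$ with $\omega\cdot t_a\in2\pi\mathbb Z$ for all $a$ and $\omega\cdot t\notin2\pi\mathbb Z$. Replace $f(x)$ by $f(x)+\cos(\omega\cdot x)$ and $\xi$ by $\xi-\cos(\omega\cdot V)$. This changes neither the observational law nor the law of $X$ under the shift $t$.

It changes $m_t$ by $\cos(\omega\cdot x)-\cos(\omega\cdot(x-t))$, which has positive $L^2$ norm under that law. No predictor is arbitrarily close to both versions of $m_t$. ∎

### A.2 Auxiliary Results

We use the following standard facts. For the Gaussian ones, see Ledoux and Talagrand (1991), Vershynin (2018, Chapters 7–8) and Anderson (1955).

- **(F1) Contraction.** For fixed functions $b_j$, independent standard Gaussians $g_j$ and any seminorm, the expected seminorm of $\sum_ja_jg_jb_j$ is nondecreasing in each $|a_j|$.
- **(F2) Sudakov.** If $J$ centred, jointly Gaussian variables have pairwise $L^2$ distances at least $\sigma$, their expected maximum is at least $c\sigma\sqrt{\log J}$.
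- **(F3) Talagrand's comparison.** Let $G$ be a centred Gaussian process. Suppose that $S_x$ and $S_x-S_y$ are centred and sub-Gaussian, with variance proxies $\mathbb EG_x^2$ and $\mathbb E(G_x-G_y)^2$. Then $\mathbb E\sup|S_x|\le C\,\mathbb E\sup|G_x|$.
- **(F4) Anderson; medians.** Translating a symmetric convex set does not increase its centred Gaussian measure. The median of a seminorm of a centred Gaussian vector is at least a universal constant times its mean.
- **(F5) Bernstein.** A trigonometric polynomial $P$ with frequencies of length at most $N$, where $N\ge1$, satisfies $\|P\|_{C^b}\le C_bN^b\|P\|_\infty$ for $b>0$.

By (F5), $\sup|Z_N|$ is at most twice the maximum of $|Z_N|$ over a net of $CN^d$ points in $\mathbb R^d/\Lambda$. For $N\ge2$ this gives the Salem–Zygmund bound

$$
w_N\le C\sqrt{v_N\log N},\qquad v_N:=\sum_{\omega\in F_N}\lambda(\omega)^{-1}. \tag{3}
$$

**Lemma A.1 (Lower bound on the width).** *Let $b_\omega=b_{-\omega}\in[0,\lambda(\omega)^{-1/2}]$ for $\omega\in F_N$, and let $\sigma^2=\sum b_\omega^2\in(0,\infty)$. If $\max b_\omega^2\le\sigma^2/J$ with $J\ge8$, then $w_N\ge c\sigma\sqrt{\log J}$.*

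**Proof.** We may assume $w_N<\infty$. By (F1), it suffices to treat the field with coefficients $b_\omega$. Its covariance function is $\Gamma(z)=\sum b_\omega^2e^{i\omega\cdot z}$.

The average of $\Gamma^2$ over $\mathbb R^d/\Lambda$ is $\sum b_\omega^4\le\sigma^4/J$. So the set $\{\Gamma>\sigma^2/2\}$ has relative measure at most $4/J$. Choosing points greedily gives at least $J/4$ points with pairwise covariances at most $\sigma^2/2$. The field values at these points have pairwise $L^2$ distances at least $\sigma$, and (F2) applies. ∎

Since $\lambda\le4K$ and $|F_N|\asymp N^d$, constant coefficients give, for all large $N$,

$$
w_N\ge cN^{d/2}\sqrt{\log N}. \tag{4}
$$

### A.3 Proofs of Section 3

For $\theta=(u,\eta)\in H^s\times H^s$, write $\|\theta\|$ for the product norm, and put

$$
h_a=u(\cdot+t_a)+\eta,\qquad \mathcal E(\theta)=\sum_a\|h_a\|_{L^2(Q_R)}^2 .
$$

Consider the fundamental domain of $\Lambda$ given by

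$$
D=\Big\{\sum_{j\le q}y_jt_j+\sum_{j\le d-q}z_je_j:\ y_j\in[0,1),\ z_j\in[-3,3)\Big\}.
$$

Let $u^\circ$ be the $\Lambda$-periodic extension of $u|_D$, with Fourier series $\sum_{\omega\in\Lambda^*}c_\omega e^{i\omega\cdot x}$.

**Lemma A.2 (Reduction to a periodic function).** *There is an $R_0\ge\max(2,\max_a|t_a|)$, depending only on the shifts, such that for $R\ge R_0$ and all $\theta$,*

$$
\|u-u^\circ\|^2_{L^2(\mathbb B_2)}+\|\eta+u^\circ\|^2_{L^2(\mathbb B_2)}+\sum_{\omega\in\Lambda^*}\lambda(\omega)|c_\omega|^2\le C\,\mathcal E(\theta).
$$

**Proof.** Put $\Delta_au=u(\cdot+t_a)-u=h_a-h_0$. The bounded set $W=\mathbb B_2\cup\bigcup_a(D+t_a)$ lies in the slab $D+\mathcal T$. For $x\in W$ we therefore have $u^\circ(x)=u(x-z(x))$, where $z(x)$ takes finitely many values in $\mathbb Zt_1+\dots+\mathbb Zt_q$.

Write each of these values as a sum of steps $\pm t_j$. Then $u(x)-u^\circ(x)$ telescopes into a bounded number of terms $\pm\Delta_ju(x-z')$, with $z'$ in a fixed finite set. Choose $R_0$ so that $Q_{R_0}$ contains $W$ and all the sets $W-z'$. This gives

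$$
\|u-u^\circ\|_{L^2(W)}^2\le C\mathcal E(\theta).
$$

The first term is now bounded, and so is the second, because $\eta+u^\circ=h_0-(u-u^\circ)$. For the third, use Parseval's identity and the fact that $u^\circ=u$ on $D$:

$$
\operatorname{vol}(D)\sum_\omega\lambda(\omega)|c_\omega|^2=\sum_a\|\Delta_au^\circ\|^2_{L^2(D)}
\le2\sum_a\Big(\|u^\circ-u\|^2_{L^2(D+t_a)}+\|\Delta_au\|^2_{L^2(D)}\Big).
$$

The right side is at most $C\mathcal E(\theta)$. ∎

We call $(A_i,X_i)_{i\le n}$ the *design*. Define

$$
T_i\theta=u(X_i)+\eta(\hat V_i),\qquad \|\theta\|_n^2=\sum_{i\in I}(T_i\theta)^2+\|\theta\|^2 .
$$

**Lemma A.3 (Empirical norm).** *For every $\delta>0$ there is a $C$ such that, for large $n$ and uniformly over $\mathcal M$, the design satisfies the following with probability at least $1-\delta$:*

$$
\max_a|\hat t_a-t_a|\le Cn^{-1/2},\qquad n\,\mathcal E(\theta)\le C\|\theta\|_n^2\quad\text{for all }\theta. \tag{5}
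$$

**Proof.** The first bound follows from Chebyshev's inequality.

For the second, split the unit cube into $J^d$ equal cells. Polynomials $P$ of degree less than $s$ form a finite-dimensional space. Hence, for a fixed large $J$,

$$
\|P\|_{L^2}^2\le2J^{-d}\sum_{\text{cells}}\min_{\text{cell}}P^2 .
$$

Since $s>d/2$, the Bramble–Hilbert lemma and the Sobolev embedding give, for each $h\in H^s$, such a polynomial with $\|h-P\|_\infty\le C|h|_s$ on the cube. Here $|h|_s$ is the top-order seminorm on the cube. Therefore

$$
\|h\|_{L^2}^2\le C\sum_{\text{cells}}\min_{\text{cell}}h^2+C|h|_s^2 .
$$

Tile $Q_R$ by cubes of side $b\asymp n^{-1/(2s)}$, rescale this inequality to each cube, and sum:

$$
\|h\|^2_{L^2(Q_R)}\le Cb^d\sum_{\text{cells}}\min_{\text{cell}}h^2+Cb^{2s}\|h\|_{H^s}^2 .
$$

The quantity $nb^d$ grows as a power of $n$. By Chernoff's bound and a union bound, with probability tending to one, every cell contains at least $cnb^d$ points $V_i$ from every environment. On this event, for all $a$ and all $h\in H^s$,

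$$
n\|h\|^2_{L^2(Q_R)}\le C\sum_{i:\,A_i=a,\ V_i\in Q_R}h(V_i)^2+C\|h\|_{H^s}^2 .
$$

Apply this to $\hat h_a=u(\cdot+t_a)+\eta(\cdot+t_a-\hat t_a)$. The indices in the sum belong to $I$, and $\hat h_a(V_i)=T_i\theta$. Finally,

$$
n\|h_a-\hat h_a\|_{L^2}^2\le n|\hat t_a-t_a|^2\,\|\nabla\eta\|_{L^2}^2\le C\|\theta\|^2 .
$$

Together these bounds give (5). ∎

**Proof of Theorem 2(a).** Fix $\delta>0$ and condition on a design satisfying (5). Constants may now depend on $\delta$.

*Step 1: Linear functionals of the ridge estimator.* Choose $\theta_0=(f_0,\gamma_0)$ that agrees with $(f,\gamma)$ on $Q_{3R}$, is supported in $Q_{4R}$, and has $C^\beta$ norm at most $C$. Since $\beta\ge s$, we have $\|\theta_0\|\le C$, and $\gamma_0$ is Lipschitz. For $i\in I$ we have $V_i\in Q_{3R}$, so

$$
Y_i=T_i\theta_0+\varepsilon_i+\zeta_i,\qquad \zeta_i=\gamma_0(V_i)-\gamma_0(\hat V_i),\qquad \sum_{i\in I}\zeta_i^2\le C .
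$$

Given the design, the $\varepsilon_i$ are independent, centred and sub-Gaussian.

Let $\tilde\theta=(\tilde f,\tilde\gamma)$. For a bounded linear functional $\Phi$, let $\theta_\Phi$ be its Riesz representer with respect to $\|\cdot\|_n$, and put $\|\Phi\|_*=\|\theta_\Phi\|_n$. The normal equations give

$$
\Phi(\tilde\theta-\theta_0)=\sum_{i\in I}\varepsilon_iT_i\theta_\Phi+\Big(\sum_{i\in I}\zeta_iT_i\theta_\Phi-\langle\theta_0,\theta_\Phi\rangle\Big).
$$

By Cauchy–Schwarz, the bracket is at most $C\|\Phi\|_*$ in absolute value. The first sum is linear in $\Phi$ and sub-Gaussian with variance proxy $L\|\Phi\|_*^2$.

Say that a family $(\Phi_x)_{x\in\mathbb B_1}$ is *dominated* by a centred Gaussian process $G$ if

$$
\|\Phi_x\|_*\le C\|G_x\|_{L^2},\qquad \|\Phi_x-\Phi_y\|_*\le C\|G_x-G_y\|_{L^2}.
$$

For such a family, (F3) gives

$$
\mathbb E\Big[\sup_x|\Phi_x(\tilde\theta-\theta_0)|\ \Big|\ \text{design}\Big]\le C\,\mathbb E\sup_x|G_x| . \tag{6}
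$$

*Step 2: Decomposition.* The kernel $\kappa$ has integral one, and all its higher moments vanish. So smoothing changes $f_0$ and $\gamma_0$ by at most $CN^{-\beta}$. It remains to bound $\kappa_N*u(x)+\kappa_N*\eta(v)$ at $(u,\eta)=\tilde\theta-\theta_0$, for $x,v\in\mathbb B_1$ with $x-v\in\mathcal T$.

Put $p_1=u-u^\circ$, $p_2=\eta+u^\circ$ and

$$
\Phi_x\theta=\sum_{\omega\in F_N}\hat\kappa(\omega/N)\,c_\omega e^{i\omega\cdot x}.
$$

Frequencies in $\mathcal T^\perp$ contribute equally at $x$ and $v$, so they cancel. Hence

$$
\kappa_N*u(x)+\kappa_N*\eta(v)=\Phi_x\theta-\Phi_v\theta+\kappa_N*p_1(x)+\kappa_N*p_2(v). \tag{7}
$$

*Step 3: The periodic part.* By Cauchy–Schwarz, Lemma A.2 and (5),

$$
|\Phi_x\theta-\Phi_y\theta|^2\le\frac Cn\|\theta\|_n^2\sum_{\omega\in F_N}\frac{|e^{i\omega\cdot x}-e^{i\omega\cdot y}|^2}{\lambda(\omega)}
=\frac Cn\|\theta\|_n^2\ \mathbb E\big(Z_N(x)-Z_N(y)\big)^2 .
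$$

The same argument bounds $\Phi_x\theta$ itself. So $(\Phi_x)$ is dominated by $Z_N/\sqrt n$, and by (6) it contributes at most $Cw_N/\sqrt n$.

*Step 4: The remainders.* For $p\in\{p_1,p_2\}$, Lemma A.2, (5) and the Sobolev embedding give

$$
\|p\|_{L^2(\mathbb B_2)}\le Cn^{-1/2}\|\theta\|_n,\qquad \|p\|_\infty\le C\|\theta\|_n .
$$

The functionals $\theta\mapsto\kappa_N*(p1_{\mathbb B_2})(x)$ are therefore dominated by $G/\sqrt n$, where $G$ is white noise convolved with $\kappa_N$. This process has standard deviation $CN^{d/2}$ and $L^2$ increments at most $CN^{d/2+1}|x-y|$. Dudley's entropy bound and (4) give

$$
\mathbb E\sup_{\mathbb B_1}|G|\le CN^{d/2}\sqrt{\log N}\le Cw_N .
$$

Since $\kappa$ is a Schwartz function, $\int_{|y|\ge1}(|\kappa_N|+|\nabla\kappa_N|)\le CN^{-\beta}$. So the functionals $\theta\mapsto\kappa_N*(p1_{\mathbb B_2^c})(x)$ are dominated by $N^{-\beta}(g_0+g\cdot x)$, where $(g_0,g)$ is a standard Gaussian vector. They contribute at most $CN^{-\beta}$.

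The conditional expectation of $\ell(\hat m)$ is thus at most $C(N^{-\beta}+w_N/\sqrt n)$, and Markov's inequality proves the claim. For causal effects, the last term of (7) becomes $-\kappa_N*p_1(v)$, and the same bounds apply. ∎

**Proof of Theorem 2(b).** Let $A$ be uniform, let $V$ be uniform on $Q_R$, and let $\varepsilon$ be an independent standard Gaussian. For a function $u$, take $f=u$ and $\gamma=-u$. For large $L$, this model lies in $\mathcal M$ whenever $\|u\|_{C^\beta}\le L$. In it,

$$
Y=u(V+t_A)-u(V)+\varepsilon,\qquad m_t(x)=u(x)-u(x-t).
$$

The two estimation problems of the theorem coincide in this submodel. Distances between targets are measured by the seminorm

$$
\operatorname{osc}(u)=\sup\{|u(x)-u(v)|:\ x,v\in\mathbb B_1,\ x-v\in\mathcal T\}.
$$

If the configuration is not dense, fix $\omega\in\Lambda^*\setminus\mathcal T^\perp$ with $\lambda(\omega)=0$. The functions $\pm c\cos(\omega\cdot x)$ give the same observational law and different targets. This proves the claim, since $\rho_n$ is bounded.

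Now let the configuration be dense, and put $N=2N_n$. Then $N\to\infty$ and $\sqrt n<N^\beta w_N<\infty$.

*Step 1: The oscillation of $Z_N$.* Let $\nu$ be the uniform distribution on $\mathcal T\cap\mathbb B_{1/2}$. On $\mathbb B_{1/2}$ we have $|Z_N-\nu*Z_N|\le\operatorname{osc}(Z_N)$.

The field $Z_N-\nu*Z_N$ has the coefficients of $Z_N$ multiplied by $1-\hat\nu(\omega)$. These factors are bounded away from zero by the Riemann–Lebesgue lemma, because the projections of the frequencies onto $\mathcal T$ are nonzero points of a fixed lattice.

The field $Z_N$ is stationary, and finitely many balls of radius $1/2$ cover $\mathbb R^d/\Lambda$. Hence (F1) gives $\mathbb E\operatorname{osc}(Z_N)\ge cw_N$. By (F4), for some $c_0>0$,

$$
\mathbb P\big(\operatorname{osc}(Z_N)\le c_0w_N\big)\le\tfrac12 . \tag{8}
$$

*Step 2: The prior.* Draw $u=\tau Z_N$, where $\tau=c_1N^{-\beta}/w_N\le c_1/\sqrt n$. For small $c_1$, (F5) and Markov's inequality show that the model lies outside $\mathcal M$ with probability at most $1/8$.

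Keep one frequency from each pair $\pm\omega$. In law, $Z_N=\sum_{j\le J}g_jb_j$, where $J=|F_N|$ and the $b_j$ are the functions $\sqrt{2/\lambda(\omega)}\cos(\omega\cdot x)$ and $\sqrt{2/\lambda(\omega)}\sin(\omega\cdot x)$. The data follow the linear model

$$
Y_i=\tau\,\varphi_i^\top g+\varepsilon_i,\qquad \varphi_{ij}=b_j(V_i+t_{A_i})-b_j(V_i).
$$

*Step 3: The posterior.* By the definition of $\lambda$, we have $|\varphi_{ij}|\le\sqrt2$. Finitely many translates of $D$ cover $Q_R$, so Parseval's identity gives $\mathbb E\varphi_i\varphi_i^\top\preceq C\,\mathrm{Id}$.

By (2) and (4), $N\le Cn^{1/(2\beta+d)}$. Since $\beta>d/2$, the Frobenius norm satisfies

$$
\mathbb E\Big\|\frac1n\sum_i\varphi_i\varphi_i^\top-\mathbb E\varphi_1\varphi_1^\top\Big\|_F^2\le\frac{4J^2}{n}\le\frac{CN^{2d}}n\to0 .
$$

For small $c_1$, we thus have $\tau^2\sum_i\varphi_i\varphi_i^\top\preceq\mathrm{Id}$ with probability tending to one. On this event, the posterior of $g$ is Gaussian with covariance at least $\mathrm{Id}/2$.

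Fix an estimator, and put $z=c_0\tau w_N/(2\sqrt2)$. By the triangle inequality, the set of $g$ for which its loss is at most $z$ lies in a translate of the symmetric convex set

$$
\Big\{g:\tau\operatorname{osc}\Big(\sum_j g_jb_j\Big)\le2z\Big\}.
$$

The posterior is a mixture of translates of $\mathcal N(0,\mathrm{Id}/2)$. By (F4) and (8), this set has posterior probability at most $1/2$.

Averaging over the data and discarding the prior mass outside $\mathcal M$ gives

$$
\sup_{M\in\mathcal M}\mathbb P_M\big(\ell(\hat m)>z\big)\ge\tfrac12-\tfrac18-o(1).
$$

Since $z\asymp\rho_n$, the claim follows. ∎

### A.4 Proofs of Section 4

Let $r\ge1$. For $\omega\in\Lambda^*$, define $k\in\mathbb Z^q$ by $k_j=\omega\cdot t_j/2\pi$, and let $\omega''$ be the projection of $\omega$ onto $\mathcal T^\perp$. Then

$$
\lambda(\omega)=4\sum_{l\le r}\sin^2\big(\pi(\alpha k)_l\big)\asymp\|\alpha k\|^2 .
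$$

The set $F_N$ contains all frequencies with $0<|k|_\infty\le cN$ and $|\omega''|\le cN$. All its elements satisfy $0<|k|_\infty\le CN$ and $|\omega''|\le N$. In both ranges there are $\asymp N^{d-q}$ values of $\omega''$ for each $k$. In particular,

$$
v_N\le CN^{d-q}S(CN),\qquad S(M):=\sum_{0<|k|_\infty\le M}\|\alpha k\|^{-2}. \tag{9}
$$

For $M\ge1$ and $h>0$, let $\#(M,h)$ be the number of $k\in\mathbb Z^q$ with $|k|_\infty\le M$ and $\|\alpha k\|\le h$.

**Lemma A.4 (Counting near-resonances).**

*(i) For every $\alpha$ and $h\le1$, we have $\#(M,h)\ge M^q(h/2)^r$.*

*Suppose further that $\|\alpha k\|\ge\psi|k|_\infty^{-q/r}$ for $0<|k|_\infty\le2M$, where $\psi\in(0,1]$. Then:*

*(ii) For all $h>0$, we have $\#(M,h)\le C(1+M^qh^r\psi^{-r})$.*

*(iii) If $h\le1/2$ and $M^qh^r\ge\psi^{-r(q+r-1)}$, then $\#(M,h)\le CM^qh^r$.*

**Proof.** (i) Split $\mathbb R^r/\mathbb Z^r$ into at most $(2/h)^r$ boxes of side at most $h$. One box contains $\alpha k$ for at least $M^q(h/2)^r$ vectors $k\in\{0,\dots,\lfloor M\rfloor\}^q$. Subtract one of these vectors from each of them.

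(ii) Two distinct counted vectors are at least $(\psi/2h)^{r/q}$ apart. The bound follows by packing.

(iii) Put $m=q+r$ and $U=M^qh^r\ge1$. Consider the lattice $\{(k,\alpha k-l):k\in\mathbb Z^q,\ l\in\mathbb Z^r\}$, which has determinant one, and the box $[-M,M]^q\times[-h,h]^r$. Let $\mu_1\le\dots\le\mu_m$ be the successive minima of the box.

A nonzero lattice point in the box dilated by $\mu\le1$ has $k\ne0$. It therefore forces $\psi(\mu M)^{-q/r}\le\mu h$. Hence $\mu_1\ge(\psi^r/U)^{1/m}$. Minkowski's second theorem gives $\prod_i\mu_i\le1/U$, so

$$
\mu_m\le\big(\psi^{-r(m-1)}/U\big)^{1/m}\le1 .
$$

The box thus contains $m+1$ affinely independent lattice points. By Blichfeldt's theorem, a convex body with this property contains at most $m!\operatorname{vol}+m$ points of a lattice of determinant one. Both theorems can be found in Gruber and Lekkerkerker (1987). ∎

**Proof of Theorem 3.** If $r=0$, the configuration is not dense, so $\rho_n\asymp1$. For $r\ge1$, put

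$$
w_N^*=\begin{cases}
N^d,& r=1,\ q=d,\\
N^{(d+q)/2}\sqrt{\log N},& r=1,\ q<d,\\
N^{d/2}\log N,& r=2,\\
N^{d/2}\sqrt{\log N},& r\ge3 .
\end{cases}
$$

Solving $N^\beta w_N^*=\sqrt n$ gives $N^{-\beta}\asymp\rho_n^*$. So it suffices to compare $w_N$ with $w_N^*$ for large $N$.

*(a)* For $r\ge3$, the bound $w_N\ge cw_N^*$ is (4). Otherwise, order the pairs $\pm k$ with $0<|k|_\infty\le cN$ by increasing $\|\alpha k\|$. By Lemma A.4(i), the $j$th pair satisfies $\|\alpha k\|^r\le Cj/N^q$.

For $r=1$, put $b_\omega^2=cN^{2q}$ on the frequencies that belong to the first pair and have $|\omega''|\le cN$, and put $b_\omega=0$ elsewhere. Then $\sigma^2\asymp N^{d+q}$. If $q=d$, use $w_N\ge\mathbb E|Z_N(0)|\ge c\sigma$. If $q<d$, apply Lemma A.1 with $J\asymp N^{d-q}$.

For $r=2$, put $b_\omega^2=cN^q/j$ on the corresponding frequencies of the $j$th pair, for $N^{q/4}\le j\le N^{q/2}$. Then $\sigma^2\asymp N^d\log N$, and Lemma A.1 applies with $J=N^{q/4}$. In each case $w_N\ge cw_N^*$.

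*(b)* Assume the hypothesis of Lemma A.4(ii), and put $h_0=\psi M^{-q/r}$. Every nonzero $k$ with $|k|_\infty\le M$ satisfies $\|\alpha k\|\ge h_0$. For $i\ge0$, the block of those $k$ with $2^ih_0\le\|\alpha k\|<2^{i+1}h_0$ has at most $C2^{ir}$ elements. Hence

$$
S(M)\le Ch_0^{-2}\sum_{i\ge0:\,2^ih_0\le1}2^{i(r-2)}\le C\begin{cases}
\psi^{-2}M^{2q},& r=1,\\
\psi^{-2}M^q\log(2M/\psi),& r=2,\\
\psi^{-r}M^q,& r\ge3 .
\end{cases} \tag{10}
$$

For badly approximable $\alpha$, the number $\psi$ is a constant. Then (3), (9) and (10) give $w_N\le Cw_N^*$, except when $r=1$ and $q=d$.

In that case we must remove the logarithm in (3). Take $M=CN$, and let $Z^{(i)}$ be the part of $Z_N$ that belongs to the $i$th block. Its variance is $\sigma_i^2\le C2^{-i}N^{2d}$. By Lemma A.4(ii), the number of frequencies of $(Z^{(i)})^m$ is at most

$$
\#(mM,\ m2^{i+1}h_0)\le Cm^{d+1}2^i .
$$

For any trigonometric polynomial, the squared supremum is at most the number of frequencies times the mean square. Therefore

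$$
\mathbb E\sup|Z^{(i)}|^{2m}\le Cm^{d+1}2^i\,(2m)^m\sigma_i^{2m}.
$$

The choice $m=i+1$ gives $\mathbb E\sup|Z^{(i)}|\le C\sqrt{i+1}\,2^{-i/2}N^d$. Summing over $i$ gives $w_N\le CN^d$.

*(c)* Only $\alpha$ modulo one matters. For uniform $\alpha$ and $k\ne0$, the vector $\alpha k$ is uniform modulo $\mathbb Z^r$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies

$$
\|\alpha k\|^r\ge c\,|k|_\infty^{-q}\log^{-2}(2+|k|_\infty)\qquad\text{for all }k\ne0 .
$$

We may thus take $\psi=c(\log M)^{-2/r}$. For $r\in\{1,2\}$, the claim follows from (3), (9) and (10).

For $r\ge3$, define $h_1$ by $M^qh_1^r=\psi^{-r(q+r-1)}$. By Lemma A.4(iii), the terms of $S(M)$ with $\|\alpha k\|\le h_1$ contribute at most

$$
\#(M,h_1)\,h_0^{-2}\le M^{2q/r}(\log M)^{O(1)}=o(M^q).
$$

By the same bound, applied on dyadic scales $h\in[h_1,1/2]$, the other terms contribute at most $CM^q\sum_hh^{r-2}\le CM^q$. Hence $v_N\le CN^d$, and (3) gives $w_N\le Cw_N^*$. ∎

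## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6.

Chen, X. and Christensen, T. M. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics* 9.

Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N. and Peters, J. (2022). A causal framework for distribution generalization. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 44.

De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scandinavian Journal of Statistics* 33.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Gnecco, N., Peters, J., Engelke, S. and Pfister, N. (2023). Boosted control functions: Distribution generalization and invariance in confounded models. arXiv:2310.05805.

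Gruber, P. M. and Lekkerkerker, C. G. (1987). *Geometry of Numbers*, 2nd edition. North-Holland.

Gunsilius, F. (2023). A condition for the identification of multivariate models with binary instruments. *Journal of Econometrics* 235. With corrigendum and addendum: arXiv:2607.01429.

Jakobsen, M. E. (2021). *Causality and Generalizability: Identifiability and Learning Methods.* PhD thesis, University of Copenhagen. arXiv:2110.01430.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics* 32.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Newey, W. K., Powell, J. L. and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.

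Newey, W. K. and Stouli, S. (2021). Control variables, discrete instruments, and identification of structural functions. *Journal of Econometrics* 222.

Pólya, G. (1921). Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Mathematische Annalen* 84.

Rothenhäusler, D., Meinshausen, N., Bühlmann, P. and Peters, J. (2021). Anchor regression: Heterogeneous data meet causality. *Journal of the Royal Statistical Society, Series B* 83.

Schmidt, W. M. (1969). Badly approximable systems of linear forms. *Journal of Number Theory* 1.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
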